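# ON THE SIZE OF THE SET OF PARETO POINTS WITH POSITIVE LAGRANGE MULTIPLIERS IN LOCALLY LIPSCHITZ MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Pareto values of a locally Lipschitz program with $r$ objectives and a compact feasible set admit Clarke multipliers that are positive for all objectives. Suppose that every Fritz John multiplier of a given Pareto value is positive for at least $q\ge1$ objectives. We prove that either this value has a multiplier positive for all $r$ objectives, or the properly efficient values having one form a set of positive $q$-dimensional Hausdorff measure in each of its neighbourhoods. The exponent is optimal. For every $1\le q\le r-1$ we construct a Lipschitz problem that satisfies the hypothesis everywhere, whose Pareto front is a Lipschitz hypersurface, and whose values with positive multipliers have Hausdorff dimension exactly $q$.

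*Mathematics Subject Classification:* 90C29, 90C46, 49J52, 28A78.

*Keywords:* Constraint qualification, positive Lagrange multipliers, Clarke's generalized gradient, proper efficiency, Hausdorff dimension.

## 1. Introduction

A multiplier rule for a multiobjective problem ignores every objective whose multiplier is zero. For this reason much work has gone into conditions under which all the objectives receive positive multipliers at a given Pareto point.

Maeda [11] gives such a condition for differentiable problems with inequality constraints. Luu [10], adapting a definition of Chandra-Dutta-Lalitha [3], treats locally Lipschitz problems in Banach spaces with inequality, equality and set constraints. His constraint qualification (CQI) excludes every nonzero multiplier in which an objective is missing. It can fail at every Pareto point, and one may then ask how much of the Pareto set still carries positive multipliers.

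Arrow-Barankin-Blackwell [1] for compact convex sets, and Henig [8] without convexity, show that the properly efficient points are dense among the efficient ones. García-Castaño and Melguizo-Padial [6] give a recent version for weakly compact sets. If the feasible set is compact and the constraints alone are regular, these theorems produce a dense set of Pareto values with positive multipliers. They do not exclude that this set is countable, and we know of no earlier lower bound on its dimension for general Lipschitz data.

Buczolich [2] proves a related fact in real analysis: for an everywhere differentiable function on $\mathbb R^n$, the preimage of an open set under the gradient is empty or has positive one-dimensional Hausdorff measure. Holický et al. [9] refine this, and Zelený [14] shows that the preimage can have dimension one. The case $q=1$ below is analogous to this pair of results, although it concerns Clarke multipliers at Pareto points.

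Here we answer the above question for a scale of constraint qualifications (CQ$_q$), $1\le q\le r$, where $r$ is the number of objectives. Condition (CQ$_q$) requires every nonzero multiplier to involve at least $q$ objectives. Thus (CQ$_1$) is the usual regularity of the constraints and (CQ$_r$) is (CQI). Suppose that the feasible set is compact and (CQ$_q$) holds at all Pareto points. We show that either every Pareto value has positive multipliers, or those which do have positive $q$-dimensional Hausdorff measure. The exponent $q$ cannot be increased, even where the front is a hypersurface. In particular, for $r\ge3$, positive multipliers can fail to exist at almost every Pareto point although (CQ$_{r-2}$) holds everywhere.

Section 2 fixes the notation. Section 3 proves the lower bounds. Section 4 constructs a strictly increasing Lipschitz function whose generalized gradient rarely contains a positive vector. Section 5 uses it to show that the bounds are sharp.

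## 2. Preliminaries

Let $X$ be a Banach space and $C\subset X$ a closed set. Let $f:X\to\mathbb R^r$ $(r\ge2)$, $g:X\to\mathbb R^m$ and $h:X\to\mathbb R^\ell$ be locally Lipschitz, with components indexed by $L$, $I$ and $J$. We study the problem

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad x\in C,$$

whose feasible set $M$ is assumed nonempty. Vectors are compared coordinatewise, $e_k$ are the coordinate vectors, and $\mathbf 1=(1,\dots,1)$. We write $\mathcal H^s$ for Hausdorff outer measure and $\dim$ for Hausdorff dimension. Clarke's generalized gradient, directional derivative and normal cone [4] are denoted by $\partial\varphi(x)$, $\varphi^0(x;v)$ and $N(C;x)$.

A *multiplier at* $x\in M$ is a nonzero triple $(\tau,\lambda,\mu)\in\mathbb R^r_+\times\mathbb R^m_+\times\mathbb R^\ell$ such that $\lambda_ig_i(x)=0$ for all $i\in I$ and

$$0\in\sum_{k\in L}\tau_k\partial f_k(x)+\sum_{i\in I}\lambda_i\partial g_i(x)+\sum_{j\in J}\mu_j\partial h_j(x)+N(C;x).\tag{2.1}$$

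It is *positive* if $\tau_k>0$ for all $k\in L$. For $1\le q\le r$, we say that **(CQ$_q$)** holds at $x$ if every multiplier at $x$ has at least $q$ positive components $\tau_k$.

The set $E$ of minimal elements of $f(M)$ is the *Pareto front*, and its elements are the *Pareto values*. A *multiplier of* $y\in E$ is a multiplier at some point of $M\cap f^{-1}(y)$. We say that (CQ$_q$) holds at $y$ if it holds at every such point. For $S\subset L$ we put

$$P_S=\{y\in E:\ y\text{ has a multiplier with }\tau_k>0\text{ for all }k\in S\},\qquad P=P_L .$$

No two points of $E$ are comparable, so the orthogonal projection along $\mathbf 1$ is bi-Lipschitz on $E$. Hence $\dim E\le r-1$. We call $y\in E$ *inner* if it is an interior point of $E+\mathbb R\mathbf 1$. Near an inner value, $E$ is a Lipschitz hypersurface.

Let $G\subset E$ be the set of properly efficient values in the sense of Geoffrion [7]. Thus $y\in f(M)$ belongs to $G$ if there is $\Gamma>0$ with $\max_k(y_k-z_k)\le \Gamma\max_k(z_k-y_k)$ for all $z\in f(M)$. Equivalently, for some $u$ with positive coordinates,

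$$\max_k(z_k-y_k)+\langle u,z-y\rangle\ge0\qquad(\forall z\in f(M)).\tag{2.2}$$

Indeed, the definition gives (2.2) with $u=\mathbf 1/(r\Gamma)$. Conversely, (2.2) gives $a:=\max_k(z_k-y_k)\ge0$ and $u_k(y_k-z_k)\le(1+\|u\|_1)a$ for each $k$.

We use Clarke's multiplier rule in the following form [4, Theorem 6.1.1 and Remark 6.1.2]. Let $x$ be a local minimizer on $M$ of a locally Lipschitz function $\varphi$, and let $\kappa$ exceed a Lipschitz constant of $(\varphi,g,h)$ near $x$. Then there is $(\alpha,\lambda,\mu)\neq0$ with $\alpha\ge0$, $\lambda\ge0$, $\lambda_ig_i(x)=0$ for all $i$, and

$$0\in\alpha\partial\varphi(x)+\sum_i\lambda_i\partial g_i(x)+\sum_j\mu_j\partial h_j(x)+\kappa\|(\alpha,\lambda,\mu)\|_2\,\partial d_C(x).\tag{2.3}$$

Here $d_C$ is the distance to $C$, and $0\in\partial d_C(x)\subset N(C;x)$.

The mapping $N(C;\cdot)$ need not have a closed graph, so we select a compact family of multipliers.

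**Lemma 2.1.** *Let $M$ be compact. There is a compact set $\mathcal M\subset M\times\mathbb R^{r+m+\ell}$ with the following properties.*

*(i) If $(x,\tau,\lambda,\mu)\in\mathcal M$, then $(\tau,\lambda,\mu)$ is a multiplier at $x$ and $\|(\tau,\lambda,\mu)\|_1=1$.*

*(ii) Let $A\subset\mathbb R^r_+\setminus\{0\}$ be finite and nonempty. Let $x\in M$ satisfy $\max_{b\in A}\langle b,f(x')-f(x)\rangle\ge0$ for all $x'\in M$ near $x$. Then there is $(x,\tau,\lambda,\mu)\in\mathcal M$ with $\tau$ in the convex cone generated by $A$.*

*Proof.* By compactness there is $\kappa$ such that, near each point of $M$, the sum of the Lipschitz constants of all $f_k,g_i,h_j$ is less than $\kappa$. Let $\mathcal M$ consist of the tuples described in (i) for which (2.1) holds with $\kappa\partial d_C(x)$ in place of $N(C;x)$. This inclusion is equivalent to

$$\sum_k\tau_kf_k^0(x;v)+\sum_i\lambda_ig_i^0(x;v)+\sum_j(\mu_jh_j)^0(x;v)+\kappa d_C^0(x;v)\ge0\qquad(\forall v\in X).$$

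The left side is upper semicontinuous in $(x,\tau,\lambda,\mu)$, so $\mathcal M$ is compact.

In (ii) we may rescale the vectors of $A$ so that $\|b\|_1=1$. Then $x$ is a local minimizer on $M$ of $\varphi=\max_{b\in A}\langle b,f(\cdot)-f(x)\rangle$, and (2.3) applies with the above $\kappa$. Normalize so that $\|(\alpha,\lambda,\mu)\|_1=1$. By the maximum and sum rules, each element of $\partial\varphi(x)$ lies in $\sum_kb_k\partial f_k(x)$ for some $b\in\operatorname{co}A$. Take $\tau=\alpha b$. Since $\partial d_C(x)$ is convex and contains $0$, the last term of (2.3) is contained in $\kappa\partial d_C(x)$. Hence $(x,\tau,\lambda,\mu)\in\mathcal M$. □

## 3. The constraint qualifications (CQ$_q$) and lower bounds

All our lower bounds follow from one theorem. Its proof combines a Chebyshev scalarization, of the kind used by Steuer-Choo [13], with differentiation of the optimal value with respect to a constraint level, as in Clarke's proof of calmness at almost all levels [4, Section 6.4]. The exponent comes from counting the active terms of the scalarization.

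**Theorem 3.1.** *Let $M$ be compact, $\bar y\in E$, and let $q\ge1$ be an integer. Let $w\in\mathbb R^r_+\setminus\{0\}$ and $S=\{k:w_k>0\}$. Assume that $S=L$ or that $\bar y$ is inner. Suppose that, for every multiplier $(\tau,\lambda,\mu)$ of $\bar y$, at least $q$ of the ratios $\tau_k/w_k$ $(k\in S)$ are strictly larger than the smallest of them. Then, for every neighbourhood $V$ of $\bar y$,*

$$\mathcal H^{\,q+r-|S|}(P_S\cap V)>0 .$$

*If $S=L$, then moreover $\mathcal H^q(G\cap P\cap V)>0$.*

*Proof.* We may assume that $\bar y=0$, $\|w\|_1=1$ and $V$ is open. If $S\ne L$, we also assume $V\subset E+\mathbb R\mathbf 1$. Put $\nu=q+r-|S|$ and

$$Z=\{\beta+\theta w:\ \theta\ge0,\ \beta\in\mathbb R^r_+,\ \text{fewer than }q\text{ of the }\beta_k\ (k\in S)\text{ are nonzero}\}.$$

This is a finite union of finitely generated cones, so it is closed. By hypothesis, no multiplier of $0$ has $\tau\in Z$. Since $0\in E$, a point $x\in M$ with $f(x)\le0$ has $f(x)=0$. The compactness of $M$ and $\mathcal M$ therefore gives $\varepsilon>0$ such that, for every $x\in M$ with $\max_kf_k(x)\le\varepsilon$,

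$$f(x)\in V,\qquad\text{and}\qquad \operatorname{dist}(\tau,Z)>\varepsilon\ \text{ whenever }(x,\tau,\lambda,\mu)\in\mathcal M .\tag{3.1}$$

The distance is taken in the norm $\|\cdot\|_1$. Set $K=1/\varepsilon$, and for $c\in\mathbb R^r$, $t\in\mathbb R$ define

$$\psi_{c,t}(y)=\max_k(y_k-c_k)+K\big(\langle w,y\rangle+t\big)^+,\qquad \omega(c,t)=\min_{y\in f(M)}\psi_{c,t}(y).$$

The function $\omega$ is Lipschitz, and it is nondecreasing in $t$. Let $t_0=\varepsilon/(2K)$, $0<\rho\le\varepsilon/4$ and $Q=[-\rho,\rho]^r\times[0,t_0]$.

*Step 1.* Let $(c,t)\in Q$, and let $y=f(x)$, $x\in M$, minimize $\psi_{c,t}$ on $f(M)$. Let $L_0$ be the set of indices at which $\max_k(y_k-c_k)$ is attained. We show that

$$\langle w,y\rangle\le-t\qquad\text{and}\qquad|L_0|\ge\nu .\tag{3.2}$$

Since $\max_ky_k\le\rho+\psi_{c,t}(y)\le\rho+\psi_{c,t}(0)\le2\rho+Kt_0\le\varepsilon$, (3.1) applies to $x$. For $z$ near $y$,

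$$\psi_{c,t}(z)-\psi_{c,t}(y)=\max_{b\in A}\langle b,z-y\rangle,\qquad A=\{e_k+\theta w:\ k\in L_0,\ \theta\in\Theta\},$$

where $\Theta$ is $\{0\}$, $\{0,K\}$ or $\{K\}$ according as $\langle w,y\rangle+t$ is negative, zero or positive. Lemma 2.1 gives $(x,\tau,\lambda,\mu)\in\mathcal M$ with $\tau=\beta+\theta w$, where $\theta\ge0$ and $\beta\ge0$ vanishes outside $L_0$. As $\tau\notin Z$, we get $|L_0\cap S|\ge q$.

If $\langle w,y\rangle+t>0$, this representation has $\theta=K\|\beta\|_1$. Then $1\ge\|\tau\|_1=(1+K)\|\beta\|_1$, so $\operatorname{dist}(\tau,Z)\le\|\beta\|_1<\varepsilon$, contrary to (3.1). This proves the first part of (3.2), and also the second part when $S=L$.

Now let $S\neq L$. Observe that $\psi_{c,t}(z-s\mathbf 1)\le\psi_{c,t}(z)-s$ for $s\ge0$. As $y\in V$, we have $y-s\mathbf 1\in E$ for some $s$. The minimality of this point gives $s\ge0$, and the choice of $y$ gives $s\le0$. Hence

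$$y\in E.\tag{3.3}$$

Suppose that some $k\notin S$ is not in $L_0$. For small $a>0$ we have $y+ae_k\in V$ and $\psi_{c,t}(y+ae_k)=\psi_{c,t}(y)$. Choose $s$ with $z=y+ae_k-s\mathbf 1\in E$. Then $s>0$, since otherwise $y\le z$ and $y\ne z$. Thus $\psi_{c,t}(z)<\psi_{c,t}(y)$, a contradiction. So $L\setminus S\subset L_0$, and (3.2) follows.

*Step 2.* Clearly $\omega(0,0)\le0$. By (3.2), a minimizer $y$ for $(c,t)=(0,t_0)$ is nonzero. Since $0\in E$, it has a positive coordinate, and so $\omega(0,t_0)>0$. After decreasing $\rho$, we have $\omega(c,t_0)>\omega(c,0)$ for all $c\in[-\rho,\rho]^r$. Each $\omega(c,\cdot)$ is Lipschitz, so by Fubini's theorem the Borel set

$$\Omega=\Big\{(c,t)\in Q:\ \frac{\partial\omega}{\partial t}(c,t)\text{ exists and is positive}\Big\}$$

has positive Lebesgue measure in $\mathbb R^{r+1}$.

*Step 3.* Let $(c,t)\in\Omega$ and let $y=f(x)$ be a minimizer as in Step 1. If $\langle w,y\rangle<-t$, then $\omega(c,s)\le\psi_{c,s}(y)=\omega(c,t)$ for $s$ slightly larger than $t$, which is impossible. Hence

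$$\langle w,y\rangle=-t .\tag{3.4}$$

Put $R=t_0+\max_{z\in f(M)}|\langle w,z\rangle|$. The function $\omega(c,\cdot)$ is nondecreasing and has a positive derivative at $t$. So there is $\delta>0$ with $\omega(c,s)\ge\omega(c,t)+\delta(s-t)$ for $t\le s\le R$.

Let $z\in f(M)$ and $s=-\langle w,z\rangle$. If $s\ge t$, then

$$\max_k(z_k-y_k)\ge\max_k(z_k-c_k)-\max_k(y_k-c_k)=\psi_{c,s}(z)-\omega(c,t)\ge\delta(s-t)=-\delta\langle w,z-y\rangle .$$

If $s<t$, then $\langle w,z-y\rangle>0$, and so $\max_k(z_k-y_k)>0$. In both cases the inequality (2.2) holds with $u=\delta w$. Thus $y\in G\subset E$ if $S=L$, while $y\in E$ by (3.3) if $S\ne L$.

Lemma 2.1 with $A=\{e_k+\delta w:k\in L\}$ gives $(x,\tau,\lambda,\mu)\in\mathcal M$ with $\tau=\beta+\delta\|\beta\|_1w$ and $\beta\ge0$. Since $0\in Z$, (3.1) shows that $\beta\neq0$. Therefore $\tau_k>0$ for all $k\in S$, and $y\in P_S\cap V$.

*Step 4.* Let $Y$ be the set of all points $y$ obtained in Step 3. It remains to prove that $\mathcal H^\nu(Y)>0$. For $T=\{k_1<\dots<k_\nu\}\subset L$ define the linear maps

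$$B_T(c,t)=(c_{k_2}-c_{k_1},\dots,c_{k_\nu}-c_{k_1},\,t)\in\mathbb R^\nu,\qquad A_T(y)=B_T(y,-\langle w,y\rangle).$$

If $(c,t)\in\Omega$ has the minimizer $y$, then by (3.2) we can choose $T\subset L_0$, and (3.4) gives $B_T(c,t)=A_T(y)$. Hence

$$\Omega\subset\bigcup_TB_T^{-1}\big(A_T(Y)\big).$$

Each $B_T$ is surjective, so it pulls null sets back to null sets. By Step 2, some $A_T(Y)$ is not null in $\mathbb R^\nu$. As $A_T$ is Lipschitz, $\mathcal H^\nu(Y)>0$. □

Note that the hypothesis on the ratios was used only for the multipliers belonging to $\mathcal M$. Part (a) of the next result is our main estimate.

**Corollary 3.2.** *Let $M$ be compact, let (CQ$_q$) hold at $\bar y\in E$, and let $V$ be a neighbourhood of $\bar y$.*

*(a) If $\bar y$ has no positive multiplier, then $\mathcal H^q(G\cap P\cap V)>0$.*

*(b) If $q\ge2$, then in any case $\mathcal H^{q-1}(G\cap P\cap V)>0$.*

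*(c) If some vector $w$ with positive coordinates is not the part $\tau$ of a multiplier of $\bar y$, then $\mathcal H^1(G\cap P\cap V)>0$.*

*Proof.* We apply Theorem 3.1 with $S=L$.

(a) Take $w=\mathbf 1$. For each multiplier the smallest ratio is $0$, and at least $q$ ratios are positive.

(b) By compactness there is $\eta\in(0,1]$ such that every $(x,\tau,\lambda,\mu)\in\mathcal M$ with $f(x)=\bar y$ has $q$ components $\tau_k$ in $[\eta,1]$. For $w_k=(\eta/2)^k$, the corresponding ratios $\tau_k/w_k$ are pairwise distinct. So at least $q-1$ ratios exceed the smallest one.

(c) For each multiplier, $\tau$ is nonzero and is not a positive multiple of $w$. Hence the ratios are not all equal. □

In particular, let $M$ be compact, let $V$ be open, and let (CQ$_q$) hold on $E\cap V$. Then either $P\cap V=E\cap V$ or $\mathcal H^q(P\cap V)>0$, and therefore

$$\dim(P\cap V)\ge\min\{q,\ \dim(E\cap V)\}.$$

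If fewer positive components are required, the exponent increases at inner values.

**Corollary 3.3.** *Assume that $M$ is compact and that there are no equality constraints. Let $\bar y$ be an inner Pareto value with a single feasible preimage, at which (CQ$_q$) holds. Let $q<p\le r$, and let $P^{(p)}=\bigcup_{|S|=p}P_S$. If $\bar y\notin P^{(p)}$, then $\mathcal H^{\,r+q-p}(P^{(p)}\cap V)>0$ for every neighbourhood $V$ of $\bar y$.*

*Proof.* All coefficients in (2.1) are now nonnegative and all the sets are convex, so a sum of multipliers of $\bar y$ is again a multiplier. Hence the union $S_0$ of the supports of the vectors $\tau$ is itself such a support, and $|S_0|<p$. Choose $S\supset S_0$ with $|S|=p$, and put $w=\sum_{k\in S}e_k$. For every multiplier the smallest ratio is $0$, and at least $q$ ratios are positive. Theorem 3.1 applies. □

In finite dimensions there is a local version that needs no compactness assumption. Call $\bar x\in M$ a *strict* local Pareto minimizer if no other feasible $x$ near $\bar x$ satisfies $f(x)\le f(\bar x)$.

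**Corollary 3.4.** *Let $X=\mathbb R^n$, and let (CQ$_q$) hold at a strict local Pareto minimizer $\bar x$. Then either there is a positive multiplier at $\bar x$, or the local Pareto minimizers with a positive multiplier have positive $\mathcal H^q$ measure in every neighbourhood of $\bar x$.*

*Proof.* Replace $C$ by $C\cap B$, where $B$ is a small closed ball centred at $\bar x$. The multipliers at interior points of $B$ do not change. The new feasible set is compact, and $f(\bar x)$ is a Pareto value whose only feasible preimage is $\bar x$. So the feasible preimages of small neighbourhoods of $f(\bar x)$ shrink to $\bar x$. Since $f$ is Lipschitz on $B$, the assertion follows from Corollary 3.2(a). □

## 4. A strictly increasing Lipschitz function

In this section $\mathbb R^d$ carries the maximum norm, $B(x,\eta)$ is the open ball, and $U^\eta=U+B(0,\eta)$. For a nondecreasing Lipschitz function $u$ and a nonempty open set $U$, put

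$$s_i(u;U)=\operatorname*{ess\,sup}_U\ \partial u/\partial x_i .$$

This is the least $a$ such that $u(x+te_i)-u(x)\le at$ for all segments $[x,x+te_i]\subset U$, $t>0$. Hence upper bounds on $s_i(\cdot\,;U)$ pass to pointwise limits, and

$$0\le\xi_i\le s_i(u;U)\qquad(\forall x\in U,\ \forall\xi\in\partial u(x)).\tag{4.1}$$

An affine function $ax_i+b$ with $a>0$ is said to be *of type $i$*. Let $\mathcal T$ be the class of Lipschitz functions on $\mathbb R^d$ which, on each bounded set, are selections of finitely many affine functions, each constant or of some type. If $u\in\mathcal T$, then $\nabla u$ is almost everywhere a nonnegative multiple of a coordinate vector. In particular $u$ is nondecreasing.

The next lemma adds a small positive slope in all directions and then returns to the class $\mathcal T$. It is a variant of the pyramid construction for scalar differential inclusions (see [5]).

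**Lemma 4.1.** *Let $u\in\mathcal T$, $0<\eta\le1$, $0<\varepsilon\le\eta^2/(4d)$ and $\gamma>0$. There is $\tilde u\in\mathcal T$ such that*

$$|\tilde u(x)-u(x)-\varepsilon\langle\mathbf 1,x\rangle|\le\gamma\qquad(\forall x\in\mathbb R^d)\tag{4.2}$$

*and, for all $i$ and all nonempty open $U$,*

$$s_i(\tilde u;U)\le(1+\eta)\,s_i(u;U^{2\eta})+\eta .\tag{4.3}$$

*Proof.* Let $\varphi=u+\varepsilon\langle\mathbf 1,\cdot\rangle$, and let $\Lambda$ be its Lipschitz constant. For $z\in\mathbb R^d$ set

$$a_i(z)=(1+\eta)s_i(u;B(z,\eta))+\eta,\qquad N_z(\xi)=\max\{0,a_1(z)\xi_1,\dots,a_d(z)\xi_d\},$$

and $\pi_z(x)=\varphi(z)-N_z(z-x)$.

At almost every point of $B(z,\eta)$ we have $\nabla\varphi=ae_j+\varepsilon\mathbf 1$ for some $j$ and some $0\le a\le a_j(z)/(1+\eta)$. For every $\xi$ we have $\xi_i^+\le N_z(\xi)/\eta$ and $\langle\mathbf 1,\xi\rangle=2\sum_i\xi_i^+-\|\xi\|_1$. Therefore

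$$\langle\nabla\varphi,\xi\rangle\le\Big(\frac1{1+\eta}+\frac{2\varepsilon d}{\eta}\Big)N_z(\xi)-\varepsilon\|\xi\|_1\le N_z(\xi)-\varepsilon\|\xi\|,$$

because $2\varepsilon d/\eta\le\eta/2\le\eta/(1+\eta)$. Take $\xi=z-x$, integrate along almost every small translate of $[x,z]$, and pass to the limit. This gives

$$\pi_z(x)\le\varphi(x)-\varepsilon\|x-z\|\qquad(\forall x\in B(z,\eta)).\tag{4.4}$$

Choose $0<\rho<\eta$ with $\Lambda\rho<\min\{\gamma,\varepsilon\eta/4\}$, and define

$$\tilde u(x)=\max\{\pi_z(x):\ z\in\rho\mathbb Z^d\cap B(x,\eta)\}.$$

The lattice point $z$ with $0\le x_i-z_i<\rho$ for all $i$ has $\pi_z(x)=\varphi(z)\ge\varphi(x)-\Lambda\rho$. Together with (4.4) this yields $\varphi-\Lambda\rho\le\tilde u\le\varphi$, which implies (4.2). It also shows that every maximizing $z$ satisfies $\|x-z\|<\eta/4$.

Consequently, on any ball $B(x_0,\eta/4)$, the function $\tilde u$ is the maximum of the fixed finite family of $\pi_z$ with $z\in\rho\mathbb Z^d\cap B(x_0,\eta/2)$. The slopes $a_i(z)$ are uniformly bounded, so $\tilde u\in\mathcal T$. For almost every $x$ we have $\partial\tilde u/\partial x_i(x)\le a_i(z)$ for some $z\in B(x,\eta)$, which gives (4.3). □

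**Theorem 4.2.** *For every $d\ge1$ there is a Lipschitz function $v:\mathbb R^d\to\mathbb R$, strictly increasing in each variable, such that for every nonempty $S\subset\{1,\dots,d\}$ the set*

$$\Sigma_S=\{x:\ \text{some }\xi\in\partial v(x)\text{ has }\xi_i>0\text{ for all }i\in S\}$$

*has Hausdorff dimension at most $d-|S|+1$.*

*Proof.* We construct $u_n\in\mathcal T$ inductively, starting from $u_1=0$. Given $u_n$, put for $0<\eta\le1$

$$W_{n,S}(\eta)=\{x\in[-n,n]^d:\ s_i(u_n;B(x,5\eta))>0\ \ \forall i\in S\}.$$

We claim that there is $A_n$, independent of $\eta$ and $S$, such that $W_{n,S}(\eta)$ is covered by at most $A_n\eta^{-(d-|S|+1)}$ cubes of side $\eta$.

Fix a finite family of affine pieces of $u_n$ on $[-n-5,n+5]^d$, and let $x\in W_{n,S}(\eta)$. For each $i\in S$, some piece $l_i$ of type $i$ agrees with $u_n$ at a point of $B(x,5\eta)$. Hence $|l_i(x)-u_n(x)|=O(\eta)$, with a constant depending only on $u_n$ and the chosen family. Each $l_i$ depends only on $x_i$ and has a nonzero slope. So a change of size $O(\eta)$ in the coordinates $x_i$ $(i\in S)$ moves $x$ into the affine subspace on which all $l_i$ $(i\in S)$ coincide. This subspace has dimension $d-|S|+1$, and only finitely many such subspaces occur. The claim follows.

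With $\eta_0=1/2$, choose $\eta_n>0$ so that

$$\eta_n\le\eta_{n-1}/2,\qquad A_n\eta_n^{1/n}\le1/n .\tag{4.5}$$

Let $u_{n+1}$ be given by Lemma 4.1 for $u=u_n$, $\eta=\eta_n$, $\varepsilon=\varepsilon_n:=\eta_n^2/(4d)$ and $\gamma=\gamma_n:=\varepsilon_n/n$.

By (4.2), the sequence $u_n$ converges locally uniformly to a function $v$. Since $u_n$ is nondecreasing and $\sum_{k\ge n}\gamma_k\le2\varepsilon_n/n$, (4.2) also gives, for $t>0$,

$$v(x+te_i)-v(x)\ge t\sum_{k\ge n}\varepsilon_k-2\sum_{k\ge n}\gamma_k\ge\varepsilon_n\Big(t-\frac4n\Big).$$

The right side is positive for large $n$, so $v$ is strictly increasing in each variable.

We have $\sum_{k\ge n}\eta_k\le2\eta_n$ and $\prod_{k\ge1}(1+\eta_k)<2$. Iterating (4.3) therefore gives $s_i(u_k;U)\le2s_i(u_n;U^{4\eta_n})+4\eta_n$ for $k>n$. The case $n=1$, $U=\mathbb R^d$ shows that $v$ is Lipschitz. Letting $k\to\infty$, we obtain

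$$s_i(v;U)\le2s_i(u_n;U^{4\eta_n})+4\eta_n .\tag{4.6}$$

The set $\Sigma_S$ is the union of the sets

$$F_k=\{x\in[-k,k]^d:\ \text{some }\xi\in\partial v(x)\text{ has }\xi_i\ge1/k\text{ for all }i\in S\},\qquad k=1,2,\dots$$

Let $n\ge k$ and $4\eta_n<1/k$. Applying (4.1) and (4.6) with $U=B(x,\eta_n)$, we see that $F_k\subset W_{n,S}(\eta_n)$. For $\alpha>0$, the cubes covering this set satisfy

$$\sum(\text{diameter})^{\,d-|S|+1+\alpha}\le A_n\eta_n^{\alpha}.$$

By (4.5), the right side is at most $1/n$ once $n\ge1/\alpha$. Hence $\dim F_k\le d-|S|+1$ for every $k$, and the same bound holds for $\Sigma_S$. □

## 5. Sharpness of the lower bounds

**Theorem 5.1.** *Let $1\le q\le r-1$. There is a bi-Lipschitz embedding $f:\mathbb R^{r-1}\to\mathbb R^r$ such that the unconstrained problem $\min f(x)$ has the following properties.*

*(i) Every point is a strict global Pareto minimizer, and every Pareto value is inner.*

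*(ii) (CQ$_q$) holds at every point.*

*(iii) For $q<p\le r$, let $X_p$ be the set of points having a multiplier with at least $p$ positive components. Then $\dim(X_p\cap U)=r+q-p$ for every nonempty open set $U$.*

*In particular, the points with a positive multiplier form a set of dimension exactly $q$. If $q\le r-2$, this set has Lebesgue measure zero and (CQI) holds nowhere.*

*Proof.* Put $d=r-q$ and take $v$ from Theorem 4.2. Write $x=(x',x'')\in\mathbb R^{q-1}\times\mathbb R^d$ and define

$$f_k(x)=x_k\quad(k<r),\qquad f_r(x)=-\sum_{k<q}x_k-v(x'').$$

Clearly $f$ is a bi-Lipschitz embedding.

(i) If $f(z)\le f(x)$, then $z\le x$. Since $f_r$ is strictly decreasing in each variable, this forces $z=x$. It follows that $(x,s)\mapsto f(x)+s\mathbf 1$ is a continuous injection of $\mathbb R^r$ into itself. By invariance of domain it is open, so all values are inner.

(ii) By (2.1), the multipliers at $x$ are exactly the positive multiples of the vectors

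$$(\underbrace{1,\dots,1}_{q-1},\ \xi,\ 1),\qquad\xi\in\partial v(x'').$$

Each has at least $q$ positive components.

(iii) This description gives $X_p=\mathbb R^{q-1}\times\bigcup_{|S|=p-q}\Sigma_S$. We use Theorem 4.2 and the identity $\dim(\mathbb R^{k}\times F)=k+\dim F$ for nonempty $F$ (see [12, Chapter 8]). They give

$$\dim X_p\le(q-1)+d-(p-q)+1=r+q-p .$$

If $U\subset X_p$, then $\dim(X_p\cap U)=r-1\ge r+q-p$. Otherwise take $\bar x\in U\setminus X_p$ and impose the constraint $x\in C$, where $C\subset U$ is a closed ball centred at $\bar x$. The feasible set becomes compact, and the multipliers at interior points of $C$ are unchanged. The value $f(\bar x)$ remains inner by the openness shown in (i). Apply Corollary 3.3 with $V$ so small that $f^{-1}(V)\subset\operatorname{int}C$. It gives $\mathcal H^{\,r+q-p}(X_p\cap U)>0$.

Finally, suppose that (CQI), that is (CQ$_r$), holds at some point. The same restriction to a ball and Corollary 3.2(b) give $\dim X_r=r-1$. This is impossible when $q\le r-2$. □

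Restricting these problems to a closed ball shows that the exponents in Corollaries 3.2(a) and 3.3 cannot be increased. When the exponent equals $r-1$, this already follows from $\dim E\le r-1$. The nonsmoothness of $v$ is essential for these examples. If $v$ were continuously differentiable and strictly increasing, each set $\{\partial v/\partial x_i>0\}$ would be open and dense, and so would $X_r$.

The exponent in Corollary 3.2(b) is also optimal. For $2\le q\le r$, let $C$ be the closed unit ball of $\mathbb R^{q-1}$ and let $f_k(x)=\langle a_k,x\rangle$, where

$$a_k=(-1)^k\binom{r-1}{k-1}(1,k,\dots,k^{q-2}),\qquad k=1,\dots,r .$$

These vectors sum to zero, so $0\in E$. Any $q-1$ of them are linearly independent, so (CQ$_q$) holds at this value. The whole front has dimension $q-1$.

## References

[1] K. J. Arrow, E. W. Barankin and D. Blackwell, *Admissible points of convex sets*, In: Contributions to the Theory of Games II, Princeton University Press, 1953, 87-91.

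[2] Z. Buczolich, *The n-dimensional gradient has the 1-dimensional Denjoy-Clarkson property*, Real Anal. Exchange **18** (1992/93), 221-224.

[3] S. Chandra, J. Dutta and C. S. Lalitha, *Regularity conditions and optimality in vector optimization*, Numer. Funct. Anal. Optim. **25** (2004), 479-501.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley Interscience, 1983.

[5] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, 1999.

[6] F. García-Castaño and M. A. Melguizo-Padial, *Existence and density theorems of Henig global proper efficient points*, arXiv:2401.10103, 2024.

[7] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618-630.

[8] M. I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl. **36** (1982), 387-407.

[9] P. Holický, J. Malý, C. E. Weil and L. Zajíček, *A note on the gradient problem*, Real Anal. Exchange **22** (1996/97), 225-235.

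[10] D. V. Luu, *On constraint qualifications and optimality conditions in locally Lipschitz multiobjective programming problems*, Nonlinear Funct. Anal. Appl. **14** (2009), 81-97.

[11] T. Maeda, *Constraint qualifications in multiobjective optimization problems: Differentiable case*, J. Optim. Theory Appl. **80** (1994), 483-500.

[12] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[13] R. E. Steuer and E.-U. Choo, *An interactive weighted Tchebycheff procedure for multiple objective programming*, Math. Programming **26** (1983), 326-344.

[14] M. Zelený, *The Denjoy-Clarkson property with respect to Hausdorff measures for the gradient mapping of functions of several variables*, Ann. Inst. Fourier **58** (2008), 405-428.
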